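\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An elementary derivation of the optimal universal learning machines for quantum state discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A qubit prepared in one of two equally likely unknown states has to be classified with the help of $n$ copies of each. Fanizza, Mari and Giovannetti found the minimum error probability, and its finite size corrections, for states of assigned purities, for states uniform in the Bloch ball, and for pure states of assigned overlap in any dimension. We give a short proof of all these results, with remainder estimates. The spectrum of the Helstrom operator follows from the law of cosines for three spin operators. For mixed states the $1/n$ correction then amounts to a shortening of the two Bloch vectors. For pure states the corrections follow by counting swaps. The proof needs no $6j$ symbols, Clebsch--Gordan coefficients, representations of $SU(d)$ or computer algebra.
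\end{abstract}

\section{Introduction}

In supervised learning a machine infers a classification rule from labelled examples. When the examples are quantum systems they cannot be read without loss, and the best strategy may measure them jointly with the system to be classified. The basic instance is the discrimination of two states~\cite{Hel} whose classical descriptions have been replaced by $n$ copies of each~\cite{BH,HHH}. Hayashi, Horibe and Hashimoto~\cite{HHH} solved it for independent random pure states, and Sent\'is \emph{et al.}~\cite{S10,S12} for qubits of equal purity. Fanizza, Mari and Giovannetti~\cite{FMV} obtained the optimal error and its large $n$ expansion for different purities, for the hard sphere prior, and for pure states of known overlap.

Their derivation is the only one we know that covers these three cases. Following~\cite{S10}, it builds $2\times2$ blocks from Wigner $6j$ symbols. For mixed states it then expands a triple sum of eigenvalues. At fixed overlap it integrates products of four rotation matrices, expands in the moments of two nested distributions, and reaches dimension $d$ through Schur--Weyl duality. The expansions are carried out in Mathematica notebooks.

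Here we replace these steps by three arguments that can be checked by hand. An operator law of cosines gives the spectrum in every scenario. The sum over the total spin is a trapezoidal rule for the Helstrom distance of two known states, so that its summands never have to be expanded. At fixed overlap, a count of swaps gives one recursion for all the moments.

Several ingredients come from earlier work. For independent pure states, Ref.~\cite{HHH} wrote the Helstrom operator in terms of spins, squared it, and used permutations to carry its eigenvalues to dimension $d$. Our Eq.~(\ref{cos}) extends that square to unequal spins and weights. Eigenvalues were paired by anticommutation in~\cite{HHH,IHHH}. The weights of the spin sectors are those of~\cite{S10,FMV}, and the view of a mixed-state sector as a rescaled pure-state one appears, for equal purities, in~\cite{S12}. The operator $K_R$ below is, up to a shift, Dirac's spin-orbit operator. The count of swaps is that of the Bernoulli--Laplace urn~\cite{DS}, and the moment recursion imitates the classical one for the binomial law~\cite{Rom}.

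Section~\ref{model} defines the problem. Section~\ref{der} finds the spectrum, treats the three scenarios in turn, and compares their optimal machines. Section~\ref{con} concludes, and the Appendix contains two short calculations.

\section{The model}\label{model}

Two template states $\rho_1,\rho_2$ are drawn from a prior $\mu$. A register $A$ holds $n\ge1$ copies of $\rho_1$, a register $B$ holds $n$ copies of $\rho_2$, and a test system $X$ is in either state with probability $1/2$. The machine therefore has to distinguish the two states of $AXB$
\begin{equation}
\alpha=\int d\mu\;\rho_1^{\otimes n}\otimes\rho_1\otimes\rho_2^{\otimes n},\qquad
\beta=\int d\mu\;\rho_1^{\otimes n}\otimes\rho_2\otimes\rho_2^{\otimes n}.
\end{equation}
By Helstrom's theorem~\cite{Hel} it is optimal to measure the sign of $\Theta=\alpha-\beta$, with any answer on its kernel, and the minimum error probability is
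\begin{equation}\label{hel}
P_n=\tfrac12-\tfrac14\|\Theta\|_1 .
\end{equation}
The priors of Ref.~\cite{FMV} are the following.
\begin{itemize}
\item[i)] The templates are qubits whose Bloch vectors have fixed lengths $r_1,r_2\in(0,1]$ and independent uniform directions.
\item[ii)] The templates are qubits whose Bloch vectors are independent and uniform in the unit ball.
\item[iii)] The templates are pure states in $\mathbb C^d$, $d\ge2$, obtained by applying one Haar random unitary to a fixed pair $\psi_1,\psi_2$. We put $c=|\av{\psi_1|\psi_2}|^2$ and $\Delta=1-c>0$.
\end{itemize}
In each case we find $P_n$ for every $n$ and prove its expansion. The expansions are Eqs.~(\ref{res1}), (\ref{res2}) and (\ref{res3}), and the consequence for independent pure qudits is Eq.~(\ref{res4}). The parameters of the prior stay fixed as $n\to\infty$, and implied constants may depend on them. Throughout, $N=n+1$.

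\section{Derivation}\label{der}

For a set $R$ of qubits with total spin $\vec J_R$, call $\ell_R=(\vec J_R^{\,2}+\frac14)^{1/2}$ its \emph{length}. On a multiplet of spin $j$ the length is $j+\frac12$, which is half the dimension. Let $\vec\sigma$ be the Pauli vector of $X$, and for $R$ not containing $X$ put $K_R=\vec\sigma\cdot\vec J_R+\frac12$. From $(\vec\sigma\cdot\vec J_R)^2=\vec J_R^{\,2}-\vec\sigma\cdot\vec J_R$ and $\vec J_{RX}=\vec J_R+\vec\sigma/2$ we get
\begin{equation}\label{dirac}
K_R^2=\ell_R^2,\qquad (K_R+\tfrac12)^2=\ell_{RX}^2 .
\end{equation}
Write $x=\ell_A$, $y=\ell_B$ and $z=\ell_{AXB}$. These commute with each other and with $K_A,K_B$, and we use the same letters for their eigenvalues. Since $K_A+K_B=K_{AB}+\frac12$, Eq.~(\ref{dirac}) says that
\begin{equation}\label{tri}
K_A^2=x^2,\qquad K_B^2=y^2,\qquad (K_A+K_B)^2=z^2 .
\end{equation}
Thus $K_AK_B+K_BK_A=z^2-x^2-y^2$, as for two sides of a triangle. For real $a,b$ this gives the law of cosines
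\begin{equation}\label{cos}
(aK_A-bK_B)^2=(ax-by)^2+ab\,[(x+y)^2-z^2]\equiv w(z)^2,\qquad w(z)\ge0 .
\end{equation}

Decompose $A$ and $B$ into multiplets, and call \emph{sector} the product of a multiplet of $A$, the qubit $X$ and a multiplet of $B$. A sector has fixed $x,y$ and dimension $8xy$. By the addition rule for spins, $z$ runs in unit steps from $|x-y|$ to $x+y$, with two multiplets at each interior value and one at each end (empty if $z=0$). In all three scenarios $\Theta$ will be a nonnegative weight times an operator of the form
\begin{equation}
D=\vec\sigma\cdot(a\vec J_A-b\vec J_B)=aK_A-bK_B-\delta,\qquad \delta=\tfrac12(a-b).
\end{equation}

Only the signs in Eq.~(\ref{cos}) remain to be found. By Eq.~(\ref{tri}), the commutator $[K_A,K_B]$ anticommutes with $K_A$ and $K_B$, and its square is $(z^2-x^2-y^2)^2-4x^2y^2$. It is therefore invertible at each interior $z$, so $K_A$ and $K_B$ are traceless there. At the two ends they are scalars, by Schur's lemma. At $z=x+y$ the highest weight vector gives $(K_A,K_B)=(x,y)$. Since both operators have trace $4xy$ on the sector, the other end has $(K_A,K_B)=\sgn(y-x)\,(x,-y)$. Hence the eigenvalues of $D$ on a sector, each with multiplicity $2z$, are
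\begin{equation}\label{spec}
\begin{cases}
\pm w(z)-\delta, & |x-y|<z<x+y,\\
ax-by-\delta, & z=x+y,\\
\sgn(y-x)(ax+by)-\delta, & z=|x-y|.
\end{cases}
\end{equation}

Apart from the shift $\delta$, the sum of their moduli is exactly the trapezoidal rule, with unit step, for the integral
\begin{equation}\label{int}
4\int_{|x-y|}^{x+y}z\,w(z)\,dz=8xy\,h(ax,by),\qquad
h(u,v)=\frac{(u+v)^3-|u-v|^3}{6uv}.
\end{equation}
Here we took $a,b>0$ and used the primitive $-w^3/(3ab)$ of $zw$. The function $h$ is the mean distance between two randomly oriented vectors of lengths $u$ and $v$. It is symmetric, homogeneous of degree one and $C^2$ for $u,v>0$, and it equals $u+v^2/(3u)$ for $u\ge v$. The usual error formula for the trapezoidal rule gives (Appendix~\ref{appA})
\begin{equation}\label{est}
\left|\frac{\Tr|D|}{8xy}-h(ax,by)\right|\le\frac{5\sqrt{ab}\,(x+y)^{3/2}}{xy}
\qquad\text{if } a,b>0 \text{ and } \delta^2\le ab(x+y).
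\end{equation}

\subsection{Scenario i): Assigned purities}

Let $\rho$ have a Bloch vector of length $r$ along the third axis, and put $p=(1+r)/2$, $q=(1-r)/2$. The operator $\rho^{\otimes n}=p^{n/2+J_3}q^{n/2-J_3}$ preserves each multiplet. Averaging over rotations replaces it there by its mean eigenvalue, which is the geometric sum
\begin{equation}\label{f}
f_n(x)=\frac{p^{N/2+x}q^{N/2-x}-p^{N/2-x}q^{N/2+x}}{2xr}.
\end{equation}
Counting eigenvectors of $J_3$ shows that there are $\binom{n}{N/2-x}-\binom{n}{N/2-x-1}=\frac{2x}{N}\binom{N}{N/2+x}$ multiplets of length $x$. So $x$ takes the positive values among $N/2,N/2-1,\dots$ with probabilities
\begin{equation}\label{law}
\Pr(x)=\frac{4x^2}{N}\binom{N}{N/2+x}f_n(x).
\end{equation}

By Eq.~(\ref{dirac}), the averaged state of $n+1$ copies on $AX$ is $f_{n+1}(|K_A+\frac12|)$. At fixed $x$ the operator $K_A$ takes only the values $\pm x$, so this state is an affine function of $\vec\sigma\cdot\vec J_A$. The two values fix the slope, and the partial trace over $X$ fixes the constant term. The state is therefore
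\begin{equation}\label{aff}
\tfrac12 f_n(x)\,(1+a\,\vec\sigma\cdot\vec J_A),\qquad
ax=\frac{f_{n+1}(x+\frac12)-f_{n+1}(x-\frac12)}{f_n(x)}.
\end{equation}
Multiplets with $f_n(x)=0$ carry no weight and are omitted. For $x=\frac12$ we have $\vec J_A=0$, and any $a$ will do.

Use these formulas for $A$ with $r=r_1$, and define $\tilde f_n(y)$ and $b$ in the same way for $B$ with $r=r_2$. On each sector $\Theta=\frac12f_n(x)\tilde f_n(y)D$, and so
\begin{equation}\label{exact}
\|\Theta\|_1=\E\,\frac{\Tr|D|}{8xy},
\end{equation}
where $x$ and $y$ are independent with laws~(\ref{law}). Together with Eq.~(\ref{spec}), this gives $P_n$ for every $n$. The quantity being averaged is at most $2$, since $D$ is the difference of the positive operators $1+a\vec\sigma\cdot\vec J_A$ and $1+b\vec\sigma\cdot\vec J_B$, each of trace $8xy$.

Now let $n\to\infty$. Since $2x\le N$, Eqs.~(\ref{f}) and (\ref{law}) bound $\Pr(x)$ by $1/r_1$ times the binomial probability of $N/2+x$ successes in $N$ trials of bias $p$. Hence
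\begin{equation}\label{conc}
\E\,|2x/N-r_1|=O(n^{-1/2}),
\end{equation}
and the event $x<Nr_1/4$ has exponentially small probability. We discard this event and its analogue for $y$. On the remaining sectors the second term of Eq.~(\ref{f}) is exponentially small relative to the first, so that, uniformly,
\begin{equation}\label{shrink}
ax=\frac{px}{x+\frac12}-\frac{qx}{x-\frac12}+O(n^{-2})=r_1-\frac1{2x}+O(n^{-2}),
\end{equation}
and likewise $by=r_2-1/(2y)+O(n^{-2})$. In particular $x,y,1/a,1/b$ are positive and of order $n$. Thus Eq.~(\ref{est}) applies for large $n$, with error $O(n^{-3/2})$. By Eq.~(\ref{conc}), replacing $1/(2x)$ by $1/(nr_1)$ also costs $O(n^{-3/2})$ in the mean, and similarly for $y$. Therefore
\begin{equation}\label{short}
\|\Theta\|_1=h\Big(r_1-\frac1{nr_1},\,r_2-\frac1{nr_2}\Big)+O(n^{-3/2}).
\end{equation}
Label the templates so that $r_1\ge r_2$. The gradient of $h$ at $(r_1,r_2)$ is $\big(1-r_2^2/(3r_1^2),\,2r_2/(3r_1)\big)$, and Eq.~(\ref{hel}) becomes
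\begin{equation}\label{res1}
\boxed{P_n=\frac12-\frac{r_1}{4}-\frac{r_2^2}{12r_1}+\frac{5r_1^2-r_2^2}{12\,r_1^3\,n}+O(n^{-3/2}).}
\end{equation}
Expanding the powers of $r_\pm=|r_1\pm r_2|$ shows that this is the expression of Ref.~\cite{FMV},
\[
\frac12-\frac{r_+^3-r_-^3}{24\,r_1r_2}+\frac{5(r_+^3+r_-^3)}{24\,n\,r_1^2r_2^2}-\frac{r_+^5-r_-^5}{24\,n\,r_1^3r_2^3}.
\]

\subsection{Scenario ii): Hard sphere prior}

Equations~(\ref{law})--(\ref{exact}) hold with the same proof when $f_n$ is averaged over $r$. For the measure $3r^2dr$ the two terms of Eq.~(\ref{f}) combine into a beta integral,
\[
f_n(x)=\frac3x\int_0^1(p-q)\,p^{N/2+x}q^{N/2-x}\,dp=\frac{6\,(N/2+x)!\,(N/2-x)!}{(N+2)!}.
\]
It follows that
\begin{equation}\label{hs}
a=b=\frac2{n+4},\qquad \Pr(x)=\frac{24\,x^2}{(n+1)(n+2)(n+3)},
\end{equation}
and Eqs.~(\ref{spec}) and (\ref{exact}) again give $P_n$ exactly. Now $\delta=0$, so Eq.~(\ref{est}) holds on every sector. Its mean error is $O(n^{-3/2})$, because $x+y\le N$ and $\E(1/x)=O(1/n)$. Put $\eta=2/(n+2)$, $u=\eta x$ and $v=\eta y$. By homogeneity,
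\begin{equation}\label{short2}
\|\Theta\|_1=\frac{n+2}{n+4}\,\E\,h(u,v)+O(n^{-3/2}).
\end{equation}

The values of $u$ are the midpoints of cells of width $\eta$ that tile $[0,1]$ for even $n$ and $[\eta/2,1]$ for odd $n$. Their probabilities are $3u^2\eta\,(1+O(n^{-2}))$. The function $9u^2v^2h(u,v)$ is $C^2$ on the closed unit square, and the strips missed for odd $n$ contribute $O(\eta^3)$ to its integral. By the midpoint rule, $\E\,h(u,v)$ is therefore within $O(n^{-2})$ of
\[
18\int_0^1du\int_0^u dv\;u^2v^2\Big(u+\frac{v^2}{3u}\Big)=\frac{36}{35}.
\]
Inserting this in Eqs.~(\ref{short2}) and (\ref{hel}), we obtain
\begin{equation}\label{res2}
\boxed{P_n=\frac{17}{70}+\frac{18}{35\,n}+O(n^{-3/2}).}
\end{equation}

\subsection{Scenario iii): Assigned overlap}

Take first $d=2$. Only the sector $x=y=N/2$ is occupied. Within it, $\alpha$ is supported where $AX$ is symmetric, that is, on the range of the projector $\frac12+K_A/N$. This range is a product of two multiplets, so it contains each total spin at most once. Since $\alpha$ is rotation invariant, Schur's lemma gives $\alpha=g(z)(\frac12+K_A/N)$ for some function $g\ge0$, which we shall not need to compute.

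A half-turn of the Bloch sphere exchanges the two templates, so the prior is symmetric and exchanging $A$ with $B$ turns $\alpha$ into $\beta$. Hence $\beta=g(z)(\frac12+K_B/N)$, and by Eq.~(\ref{cos})
\begin{equation}\label{pure}
\Theta=g(z)\,\frac{K_A-K_B}{N},\qquad |\Theta|=g(z)\sqrt T,\qquad T=1-\frac{z^2}{N^2}.
\end{equation}
As $K_A$ is traceless at each interior $z$, and $T$ vanishes at $z=N$, we have $\Tr|\Theta|=2\Tr[\alpha\sqrt T]$. The operator $T$ is rotation invariant, so the average in $\alpha$ can be dropped. Writing $\av{\cdot}$ for the expectation in $\Phi_0=\psi_1^{\otimes N}\otimes\psi_2^{\otimes n}$, we find
\begin{equation}\label{root}
P_n=\tfrac12-\tfrac12\av{\sqrt T}.
\end{equation}

Let $S_{ij}=2\vec J_i\cdot\vec J_j+\frac12$ be the swap of qubits $i$ and $j$. The operator $z^2$ differs from $\sum_{i<j}S_{ij}$ by a constant, and $z=N$ on fully symmetric vectors. Thus $N^2T=\sum_{i<j}(1-S_{ij})$. For $0\le k\le n$, let $\Phi_k$ be the arithmetic mean of the product vectors obtained from $\Phi_0$ by exchanging $k$ factors of $AX$ with $k$ factors of $B$. Then $\av{\Phi_0|\Phi_k}=c^k$. On each such product, $(N-k)(n-k)$ swaps raise $k$ by one, $k^2$ swaps lower it by one, and the others preserve it. Therefore
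\begin{equation}\label{urn}
N^2\,T\Phi_k=(N-k)(n-k)(\Phi_k-\Phi_{k+1})+k^2(\Phi_k-\Phi_{k-1}).
\end{equation}
Taking the scalar product with $\Phi_0$ gives
\[
\av{\Phi_0|T\Phi_k}=\frac{\Delta}{N^2}\big[(N-k)(n-k)c^k-k^2c^{k-1}\big]=\mathcal L\,c^k,
\]
where, with $c=1-\Delta$ and $\partial=d/d\Delta$,
\begin{equation}\label{L}
\mathcal L=\frac{\Delta}{N^2}\big[Nn+(2nc+1)\,\partial-\Delta c\,\partial^2\big].
\end{equation}
For any polynomial $F$, Eq.~(\ref{urn}) shows that $F(T)\Phi_0$ is a combination of the $\Phi_k$ with coefficients independent of $\Delta$. By linearity,
\begin{equation}\label{key}
\av{T\,F(T)}=\mathcal L\,\av{F(T)}.
\end{equation}

This identity gives both the exact value of Eq.~(\ref{root}) and its expansion. The eigenvalues of $T$ are $t_k=k(2N-k)/N^2$ for $0\le k\le n$, and $(\mathcal L-t_k)\Delta^k=N^{-2}(N-k)(n-k)\Delta^{k+1}$. So Eq.~(\ref{key}) evaluates $\av{\prod_{i<k}(T-t_i)}$ by induction. If $s_k$ is the divided difference of the square root at $t_0,\dots,t_k$, Newton's interpolation formula yields
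\begin{equation}
P_n=\frac12-\frac12\sum_{k=1}^n s_k\,\Delta^k\prod_{i=0}^{k-1}\frac{(N-i)(n-i)}{N^2}.
\end{equation}
For example, $P_1=\frac12-\Delta/(2\sqrt3)$.

For large $n$, put $\epsilon=1/N$ and $m_k=\av{(T-\Delta)^k}$. Equation~(\ref{key}) is a recursion for these moments (Appendix~\ref{appB}), and it gives
\begin{equation}\label{mom}
\begin{aligned}
m_1&=-\epsilon\Delta, & m_2&=\epsilon\Delta\,[2c+\epsilon(2-5c)-\epsilon^2(1-2c)],\\
m_3&=4\epsilon^2\Delta c\,(c-3\Delta)+O(\epsilon^3),\qquad & m_4&=12\epsilon^2\Delta^2c^2+O(\epsilon^3),
\end{aligned}
\end{equation}
together with $m_5,m_6=O(\epsilon^3)$. For fixed $\Delta>0$, the function $\sqrt t$ differs from its Taylor polynomial of degree five at $\Delta$ by at most a constant times $(t-\Delta)^6$, on all of $[0,1]$. Hence
\begin{align*}
\frac{\av{\sqrt T}}{\sqrt\Delta}
&=1+\frac{m_1}{2\Delta}-\frac{m_2}{8\Delta^2}+\frac{m_3}{16\Delta^3}-\frac{5m_4}{128\Delta^4}+O(\epsilon^3)\\
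&=1-\frac{1+\Delta}{4\Delta}\,\epsilon-\frac{7-2\Delta+3\Delta^2}{32\Delta^2}\,\epsilon^2+O(\epsilon^3).
\end{align*}
Substituting $\epsilon=n^{-1}-n^{-2}+O(n^{-3})$ and using Eq.~(\ref{root}), we conclude that
\begin{equation}\label{res3}
\boxed{P_n=\frac{1-\sqrt\Delta}{2}+\frac{1+\Delta}{8\sqrt\Delta\;n}+\frac{7-10\Delta-5\Delta^2}{64\,\Delta^{3/2}\,n^2}+O(n^{-3}).}
\end{equation}
In the notation of Ref.~\cite{FMV} one has $\Delta=\cos^2(\theta/2)$, and the coefficients of $1/n$ and $1/n^2$ take the form given there,
\[
\frac{3+\cos\theta}{8\sqrt2\,\sqrt{1+\cos\theta}},\qquad
\frac{1-60\cos\theta-5\cos2\theta}{128\sqrt2\,(1+\cos\theta)^{3/2}}.
\]

\subsubsection{Extension to dimension $d$}
By Eq.~(\ref{pure}), an optimal qubit machine measures the sign of
\begin{equation}\label{G}
G=\sum_{i\in A}S_{Xi}-\sum_{j\in B}S_{Xj},
\end{equation}
which equals $K_A-K_B$. The expression~(\ref{G}) makes sense for every $d$. The prior in dimension $d$ can be sampled by first choosing a random two-dimensional subspace $V$ and then drawing the templates from the qubit prior inside $V$. The operator $G$ preserves $V^{\otimes(2n+1)}$ and acts there as it does for qubits. Its sign thus attains the qubit optimum for each $V$, and no machine could do better even if it were told $V$. So $P_n$ does not depend on $d$, and Eq.~(\ref{res3}) holds in every dimension.

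The same machine is optimal for all $\Delta$, and hence for any mixture of these priors. For independent Haar random pure states, $\Delta$ has the beta density $(d-1)\Delta^{d-2}$. To average the expansion, note that
\[
0\le\sqrt\Delta+\frac{t-\Delta}{2\sqrt\Delta}-\sqrt t=\frac{(\sqrt t-\sqrt\Delta)^2}{2\sqrt\Delta}\le\frac{(t-\Delta)^2}{2\Delta^{3/2}}.
\]
Since $m_1=-\epsilon\Delta$ and $m_2\le2\epsilon\Delta$, this gives $n\,|\av{\sqrt T}-\sqrt\Delta|\le2/\sqrt\Delta$, which is integrable for $d\ge2$. By dominated convergence we may integrate the first two terms of Eq.~(\ref{res3}). For independent pure states, then,
\begin{equation}\label{res4}
\boxed{P_n=\frac12-\frac{d-1}{2d-1}+\frac{(d-1)^2}{(2d-1)(2d-3)\,n}+o(n^{-1}).}
\end{equation}

\subsection{Compatibility of the optimal machines}

In scenario ii), Eq.~(\ref{hs}) shows that $\Theta$ is a positive multiple of $G$ on every sector. Measuring the sign of $G$ is therefore optimal in both ii) and iii), for every $n$.

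In scenario i) with $r_1=r_2=r$ we have $a=b$ on the sector $x=y=N/2$. This common value is positive. Indeed, on that multiplet the trace of the state~(\ref{aff}) against $\vec\sigma\cdot\vec J_A$ has the sign of $a$, and by rotation invariance it equals $r\sum_{m=-n/2}^{n/2}m\,p^{n/2+m}q^{n/2-m}>0$. So the Helstrom measurement of this scenario also reduces to the sign of $G$ on the only sector occupied in iii), and it is optimal for qubits of assigned overlap. These are the two compatibility statements of Ref.~\cite{FMV}.

\section{Conclusions}\label{con}

We have recovered the optimal machines, the exact error probabilities and the expansions of Ref.~\cite{FMV} from the three squares in Eq.~(\ref{tri}). The only representation theory required is Schur's lemma and the addition rule for spins. The proof also explains the mixed-state corrections. To order $1/n$, learning from $n$ copies is as good as knowing templates whose Bloch vectors have been shortened, by the amount $1/(nr)$ at assigned purity and by the factor $(n+2)/(n+4)$ for the hard sphere prior.

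\appendices

\section{Derivation of Eq.~(\ref{est})}\label{appA}

Put $Z=x+y$, $t=Z-z$, $\varphi(z)=z\,w(z)$ and $M=\sqrt{ab}\,Z^{3/2}$. Equation~(\ref{cos}) gives $w^2\ge abZt$.

At interior values of $z$ we have $t\ge1$, so $w\ge|\delta|$ by hypothesis and $|w-\delta|+|w+\delta|=2w$. The shift $\delta$ therefore matters only on the two end multiplets, whose total dimension is at most $4Z$. By Eq.~(\ref{spec}), $\Tr|D|$ differs from four times the trapezoidal sum of $\varphi$ by at most $4Z|\delta|\le4M$.

On a cell $[k,k+1]$, two integrations by parts show that the trapezoidal error is $\frac12\int(z-k)(k+1-z)\varphi''(z)\,dz$. This holds on the last cell even if $w(Z)=0$, since $\varphi'=O(t^{-1/2})$. The product $(z-k)(k+1-z)$ is at most $\min(t,1)$. From $w'=-abz/w$ and $z,t\le Z$ we get
\[
|\varphi''|=\frac{3abz}{w}+\frac{a^2b^2z^3}{w^3}\le4M\,t^{-3/2}.
\]
The total trapezoidal error is thus at most $2M\int_0^\infty\min(t,1)\,t^{-3/2}dt=8M$. By Eq.~(\ref{int}), $\Tr|D|$ is within $4M+32M$ of $8xy\,h(ax,by)$. Dividing by $8xy$ proves Eq.~(\ref{est}).

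\section{Derivation of Eq.~(\ref{mom})}\label{appB}

Apply Eq.~(\ref{key}) to $F(T)=(T-t)^k$ with $t$ constant:
\[
\av{(T-t)^{k+1}}=(\mathcal L-t)\sum_{j=0}^k\binom kj(\Delta-t)^j\,m_{k-j}.
\]
Carry out the derivatives and then set $t=\Delta$. With primes for $d/d\Delta$, $m_0=1$, and terms of negative index omitted, Eq.~(\ref{L}) gives
\begin{align*}
m_{k+1}=\epsilon\Delta\Big\{&-m_k+[2c+\epsilon(1-2c)]\,(m_k'+k\,m_{k-1})\\
&-\epsilon\Delta c\,\big[m_k''+2k\,m_{k-1}'+k(k-1)\,m_{k-2}\big]\Big\}.
\end{align*}
By induction, $m_k$ is a polynomial in $\epsilon$ and $\Delta$ divisible by $\epsilon^{\lceil k/2\rceil}$. In particular $m_5,m_6=O(\epsilon^3)$. The cases $k=0,1,2,3$ read
\begin{align*}
m_1&=-\epsilon\Delta,\\
m_2&=\epsilon\Delta\,\{\epsilon\Delta+[2c+\epsilon(1-2c)](1-\epsilon)\},\\
m_3&=\epsilon^2\Delta\,\{-2\Delta c+2c\,(2c-4\Delta)-2\Delta c\}+O(\epsilon^3),\\
m_4&=6\epsilon\Delta c\,m_2+O(\epsilon^3),
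\end{align*}
which is Eq.~(\ref{mom}).

\end{document}
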